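\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\I}{\mathbf{I}}

\begin{document}
\title{Sketched Multi-label Learning, One Row at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sketching speeds up multi-label classification by solving a least squares problem on a few random combinations of the training examples. The main result of Gong, Yuan and Bao is that a Subgaussian sketch preserves the optimal value up to a factor $1\pm\delta$, and a companion theorem treats the Walsh-Hadamard sketch. The usual proofs of such results control the sketch on an entire subspace. This paper gives one elementary proof of both theorems that follows only the optimal value. We add the rows of the sketch one at a time. The Pythagorean theorem gives the increase of the optimum, and symmetry shows that refitting absorbs little of it. No net, chaining, eigenvalue bound for the sketch or matrix concentration inequality is needed. The constants are explicit, and the failure probabilities no longer depend on the number of labels.
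\end{abstract}

\begin{IEEEkeywords}
Multi-label, Stochastic Sketch, Least Squares, Leverage Score.
\end{IEEEkeywords}

\section{Introduction}

In multi-label classification, an instance such as a document or an image may carry several labels at once. Binary relevance (BR) fits one linear regression for each label, which is costly when there are many training examples. Gong, Yuan and Bao \cite{GYB} therefore compress the examples with a random matrix before fitting. Their main theorem \cite[Theorem 1]{GYB} says that a Subgaussian sketch, of a size determined by a Gaussian width, nearly preserves the optimal value of BR. Their second theorem says the same for a Walsh-Hadamard sketch.

The argument in \cite{GYB} rests on uniform deviation inequalities from empirical process theory \cite{MPT,PW}. The simplest proof that we know of goes through a subspace embedding \cite{Sarlos,Woodruff}, which remains the standard analysis of sketched least squares \cite[Section 2.3]{EW}. The embedding is obtained from a net for Subgaussian sketches \cite{Vershynin}, and from the matrix Chernoff inequality for Walsh-Hadamard sketches \cite{Tropp}. One can also use lower bounds on the smallest eigenvalue of a sample covariance matrix \cite{SV,Oliveira,Yaskov}. All these routes control the sketch in every direction of a subspace, although the theorems concern a single number.

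We study that number directly. The sketched optimum is at most the sketched loss of the true solution, so the upper bound is a scalar estimate. For the lower bound, we reveal the rows of the sketch in turn. A fresh row does not depend on the current solution, so its expected loss is at least the true optimum. Refitting removes a fraction of this loss, namely the leverage of the new row. The leverages of $t$ rows sum to at most the rank $r$ of the input matrix, so by symmetry the fraction is at most $r/t$ on average. The same reasoning works inside an exponential moment, and this proves both theorems.

The ingredients have a history. The update of the optimum is the classical recursive residual identity \cite{BDE}. Averaging leverages by symmetry is familiar from leave-one-out analysis \cite{FW,Mourtada}, and testing the current solution on a fresh sample is the idea of online-to-batch conversion \cite{CCG}. The closest arguments are those of Srivastava and Vershynin \cite{SV} and Yaskov \cite{Yaskov}, who also add one row at a time, but who track a resolvent barrier for the spectrum. Our scalar truncation estimate is of the kind used in \cite{Oliveira,Yaskov}. Our contribution is the recursion that combines the identity with the symmetry, which we have not seen elsewhere.

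The second section describes the sketches, and the third states the guarantees. The fourth compares our proof with the known ones, and the fifth concludes. The complete proofs are in the supplementary section.

\section{Stochastic Sketch for Multi-label Classification}

Let $X\in\R^{n\times p}$ be the input matrix and $Y\in\R^{n\times q}$ the output matrix, for $n$ examples and $q$ labels. We do not need $Y$ to be binary. Assume $X\neq0$, put $r=\operatorname{rank}(X)$, and let the columns of $U\in\R^{n\times r}$ be an orthonormal basis of the column space of $X$. A prime denotes the transpose, $\log$ has base 2, and $\ln$ has base $e$. We write $\gamma$ for a standard Gaussian vector and $\varpi$ for a vector of independent uniform signs (a Rademacher vector), each independent of everything else.

Let $S\in\R^{m\times n}$ be a sketch matrix with rows $s_1',\dots,s_m'$, where $m<n$ as in \cite{GYB}. BR and its sketched version minimize
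\begin{equation}\label{objectives}
f(V)=\|XV-Y\|_F^2
\qquad\text{and}\qquad
g(V)=\frac1m\|SXV-SY\|_F^2
\end{equation}
over $V\in\R^{p\times q}$. Let $V^*$ and $\hat V$ be minimizers of $f$ and $g$. The rows are scaled so that $\E s_is_i'=\I$, and the factor $1/m$ then gives $\E g(V)=f(V)$. This factor is not printed in \cite{GYB}, but it must be understood there, since otherwise the two objectives differ in scale by a factor $m$.

\subsection{Stochastic $\sigma$-Subgaussian Sketch}

\begin{definition}[$\sigma$-Subgaussian Sketch]
The matrix $S$ is a $\sigma$-Subgaussian sketch if its rows are independent, have mean zero and covariance $\I$, and satisfy
\begin{equation}\label{tail}
P(|\langle s_i,u\rangle|\ge\epsilon)\le 2e^{-\epsilon^2/(2\sigma^2)}
\end{equation}
for all unit vectors $u$ and all $\epsilon\ge0$.
\end{definition}

The entries within a row may be dependent. The condition printed in \cite{GYB} has an extra factor $n$ in the exponent, so it implies Eq.(\ref{tail}).

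\subsection{Stochastic Walsh-Hadamard Sketch}

Let $H\in\{\pm1\}^{n\times n}$ be the Walsh-Hadamard matrix, so that $H'H=n\I$. Let $R$ be a diagonal matrix of independent uniform signs. A Walsh-Hadamard sketch \cite{AC,PW,GYB} consists of $m$ rows of $HR$, chosen independently and uniformly. A remark after the proof of Theorem \ref{thm2} covers sampling without replacement.

\section{Main Results}

The quality of a sketch is measured by comparing the two optimal values.

\begin{definition}[$\delta$-Optimality Approximation, \cite{GYB}]
For $\delta\in(0,1)$, we call $\hat V$ a $\delta$-optimality approximation solution if
\[
(1-\delta)f(V^*)\le g(\hat V)\le(1+\delta)f(V^*).
\]
\end{definition}

The sketch sizes in \cite{GYB} depend on the set $\Y=X\mathcal K\cap\mathbb S^{n-1}$, where $\mathcal K$ is the tangent cone of the feasible set at a column of $V^*$. The problems in Eq.(\ref{objectives}) are unconstrained, there as here. Thus $\mathcal K=\R^p$, and $\Y$ is the unit sphere of the column space of $X$.

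\subsection{$\sigma$-Subgaussian Sketch Guarantee}

\begin{definition}[Gaussian Width]
The Gaussian width of $\Y$ is $\omega(\Y)=\E\sup_{z\in\Y}|\langle\gamma,z\rangle|$.
\end{definition}

\begin{theorem}\label{thm1}
Let $S$ be a $\sigma$-Subgaussian sketch and $\delta\in(0,1)$. If
\[
m\ge\Big(\frac{48\sigma^2}{\delta}\Big)^2\omega^2(\Y),
\]
then $\hat V$ is a $\delta$-optimality approximation solution with probability at least $1-2e^{-m\delta^2/(128\sigma^4)}$.
\end{theorem}

\textbf{Remark.} This is \cite[Theorem 1]{GYB}, with the factor $6q$ in the failure probability replaced by $2$. That paper takes $\sigma=1$ when it defines its sketch, and writes the required size as $\mathcal O((c_1/\delta)^2\omega^2(\Y))$. When $\sigma$ varies, the implied constant has to depend on it. Indeed, fix an integer $C\ge1$, and take $m=Cr\ge C\omega^2(\Y)$ and $\sigma^2=2C$. Let each row be $\sigma$ times a standard Gaussian vector with probability $\sigma^{-2}$, and zero otherwise. On average $r/2$ rows are nonzero. With probability tending to one as $r\to\infty$, at most $r$ rows are nonzero, and then $g(\hat V)=0$ almost surely, whatever $Y$ is.

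\subsection{Walsh-Hadamard Sketch Guarantee}

\begin{definition}[$S$-Gaussian Width and Rademacher Width, \cite{PW}]
These two widths of $\Y$ are
\[
\omega_S(\Y)=\E_{\gamma,S}\sup_{z\in\Y}\Big|\Big\langle\gamma,\frac{Sz}{\sqrt m}\Big\rangle\Big|
\qquad\text{and}\qquad
\Upsilon(\Y)=\E\sup_{z\in\Y}|\langle\varpi,z\rangle|.
\]
\end{definition}

\begin{theorem}\label{thm2}
Let $S$ be a Walsh-Hadamard sketch and $\delta\in(0,1)$. If
\[
m\ge\Big(\frac{72}{\delta}\Big)^2\big(\Upsilon(\Y)+\sqrt{6\log n}\big)^2\omega_S^2(\Y),
\]
then $\hat V$ is a $\delta$-optimality approximation solution with probability at least
\[
1-\frac1{(mn)^2}-2\exp\Big(-\frac{m\delta^2}{288(\Upsilon(\Y)^2+\log(mn))}\Big).
\]
\end{theorem}

\textbf{Remark.} This is \cite[Theorem 2]{GYB}, again without the factor $q$. The nearest neighbour bounds in \cite{GYB} do not use these two theorems, and we do not revisit them.

\section{Comparison with Known Proofs}

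Each route below needs a scalar exponential moment estimate and, for the Walsh-Hadamard sketch, a bound on the rows of $HR$. The routes differ in how they handle the dependence of $\hat V$ on $S$.
\begin{itemize}
\item Empirical processes \cite{GYB,PW,MPT}: The Subgaussian case uses a uniform deviation bound obtained by generic chaining. The Walsh-Hadamard case needs a second uniform bound.
\item Subspace embeddings \cite{Woodruff,Vershynin,Tropp}: The Subgaussian case needs a volumetric bound on the size of a net, a union bound over the net, and an operator norm argument to pass from the net to the sphere. The usual Walsh-Hadamard proof uses the matrix Chernoff inequality, which rests on a trace inequality for matrix exponentials.
\item Smallest eigenvalue bounds \cite{Oliveira,SV,Yaskov}: These need either a PAC-Bayesian inequality with Gaussian smoothing, or a resolvent barrier with an analysis of its shifts.
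\end{itemize}
In our proof this part consists of one use of the Pythagorean theorem, Eq.(\ref{update}), and one use of Jensen's inequality, Eq.(\ref{symmetry}). These two steps serve both sketches and all labels at once, and they do not require $SX$ to have full rank. The other routes give further information, such as bounds on $f(\hat V)$, which is not part of the two theorems and which we do not prove.

\section{Conclusion}

The guarantees of \cite{GYB} for sketched BR follow from a scalar recursion for the optimal value. The dimension enters the recursion only through the fact that the trace of a projection equals its rank. The sketch enters only through the moments of the loss on one row.

\section*{Supplementary: The Proofs of the Theorems and Lemmas}

If $f(V^*)=0$, then $g(\hat V)=0$ and both theorems hold. Otherwise we rescale $Y$, which multiplies both optimal values by the same factor, so that
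\[
f(V^*)=1.
\]
Let $A_V=(Y-XV)/\sqrt{f(V)}$ be the normalized residual, so that $\|A_V\|_F=1$.

\subsection{Proof of Theorem 1}

The first lemma is the core of both proofs.

\begin{lemma}\label{main}
Let $S$ have independent rows. Suppose that, for every $i$ and every fixed $V$, the variable $Z=\|A_V's_i\|_2^2$ satisfies
\begin{equation}\label{moments}
\E Z=1,\qquad \E Z^k\le\frac{k!}{2}\kappa^{k-1}\quad(k=2,3,\dots).
\end{equation}
If $\delta\in(0,1)$ and $m\ge16\kappa r/\delta^2$, then $|g(\hat V)-1|\le\delta$ with probability at least $1-2e^{-m\delta^2/(8\kappa)}$.
\end{lemma}

\begin{proof}
Put $\lambda=\delta/(2\kappa)$.

\emph{Upper bound.} Since $\lambda\kappa\le1/2$, expanding the exponential gives $\E e^{\lambda Z}\le1+\lambda+\kappa\lambda^2\le e^{\lambda+\kappa\lambda^2}$. We have $mg(\hat V)\le mg(V^*)=\sum_i\|A_{V^*}'s_i\|_2^2$, so Markov's inequality yields
\[
P(g(\hat V)>1+\delta)\le e^{m(\kappa\lambda^2-\lambda\delta)}=e^{-m\delta^2/(4\kappa)}.
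\]

\emph{Lower bound.} Put the rows in a uniformly random order, which does not change $g$. (For i.i.d.\ rows this is unnecessary.) The rows are now exchangeable. Given the earlier rows, the law of each row is a mixture of the original laws, so it still satisfies Eq.(\ref{moments}).

Let $S_t$ consist of the first $t$ rows, and define
\[
F_t=\min_V\|S_t(Y-XV)\|_F^2 .
\]
Let $V_t$ be the minimizer of least norm, with $F_0=0$ and $V_0=0$. Then $F_m=mg(\hat V)$. Fix $t\ge1$. Let $\Pi$ be the orthogonal projection of $\R^t$ onto the column space of $S_tX$, and let $h=\Pi_{tt}\in[0,1]$ be the leverage of the last row.

Split off the last row of the old residual:
\[
S_t(Y-XV_{t-1})=B+e_tb',\qquad b'=s_t'(Y-XV_{t-1}),
\]
where $e_t$ is the last coordinate vector. Here $B'e_t=0$ and $\|B\|_F^2=F_{t-1}$, and the normal equations for $V_{t-1}$ say that $\Pi B=0$. Applying $\I-\Pi$ gives the new residual $B+(\I-\Pi)e_tb'$, whose two terms are orthogonal. Hence
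\begin{equation}\label{update}
F_t=F_{t-1}+(1-h)\|b\|_2^2 .
\end{equation}
Let $Z=\|A_{V_{t-1}}'s_t\|_2^2$, so that $\|b\|_2^2=f(V_{t-1})Z\ge Z$. For any $T>0$ we have $(1-h)Z+hT\ge\min(Z,T)$, and therefore
\begin{equation}\label{key}
F_t+Th\ \ge\ F_{t-1}+\min(Z,T).
\end{equation}
We take the exponential moment of each side.

On the left, permuting the first $t$ rows fixes $F_t$ and permutes the diagonal entries of $\Pi$, whose sum is at most $r$. By exchangeability and Jensen's inequality,
\begin{equation}\label{symmetry}
\E e^{-\lambda(F_t+Th)}
=\E\Big[e^{-\lambda F_t}\,\frac1t\sum_{i=1}^te^{-\lambda T\Pi_{ii}}\Big]
\ge e^{-\lambda Tr/t}\,\E e^{-\lambda F_t}.
\end{equation}
On the right, the first $t-1$ rows determine $F_{t-1}$ and $V_{t-1}$. Given these rows, $Z$ has mean $1$ and second moment at most $\kappa$. Using $Z-Z^2/(4T)\le\min(Z,T)\le Z$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get
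\begin{equation}\label{fresh}
\E e^{-\lambda(F_{t-1}+\min(Z,T))}
\le\exp\Big(-\lambda+\frac{\lambda\kappa}{4T}+\frac{\kappa\lambda^2}{2}\Big)\,\E e^{-\lambda F_{t-1}}.
\end{equation}
With $T=\sqrt{\kappa t/(4r)}$, Eq.(\ref{key}), Eq.(\ref{symmetry}) and Eq.(\ref{fresh}) give the recursion
\[
\E e^{-\lambda F_t}\le\exp\Big(-\lambda+\lambda\sqrt{\frac{\kappa r}{t}}+\frac{\kappa\lambda^2}{2}\Big)\,\E e^{-\lambda F_{t-1}}.
\]
Iterate it, and note that $\sum_{t=1}^m\sqrt{\kappa r/t}\le2\sqrt{\kappa rm}\le\delta m/2$. Markov's inequality yields
\[
P(g(\hat V)<1-\delta)\le e^{\lambda(1-\delta)m}\,\E e^{-\lambda F_m}
\le e^{m(\kappa\lambda^2-\lambda\delta)/2}=e^{-m\delta^2/(8\kappa)}.\qedhere
\]
\end{proof}

The second lemma is a standard moment comparison, which converts widths into the rank.

\begin{lemma}\label{width}
Let the random vector $\xi\in\R^n$ satisfy $\E\langle\xi,u\rangle^2=1$ and $\E\langle\xi,u\rangle^4\le9$ for all unit vectors $u$. Then $r\le9(\E\sup_{z\in\Y}|\langle\xi,z\rangle|)^2$. In particular, $r\le9\omega^2(\Y)$ and $r\le9\Upsilon(\Y)^2$.
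\end{lemma}

\begin{proof}
The supremum equals $N=\|U'\xi\|_2$. We have $\E N^2=r$ and, by Cauchy-Schwarz, $\E N^4\le9r^2$. H\"older's inequality $(\E N^2)^3\le(\E N)^2\,\E N^4$ gives the claim. For $\xi=\gamma$ and $\xi=\varpi$, the fourth moments are at most $3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Since $\|A_V\|_F=1$, the variable $Z=\|A_V's_i\|_2^2$ is a convex combination of variables $\langle s_i,u\rangle^2$, where $u$ runs over the normalized nonzero columns of $A_V$. So $\E Z=1$, and convexity and Eq.(\ref{tail}) give
\[
\E Z^k\le\int_0^\infty2kx^{k-1}e^{-x/(2\sigma^2)}\,dx=2\,k!\,(2\sigma^2)^k .
\]
The case $k=1$ shows that $4\sigma^2\ge1$. For $k\ge2$, the bound is thus at most $\frac{k!}{2}(4\sigma^2)^k\le\frac{k!}{2}(4\sigma^2)^{2k-2}$, so Eq.(\ref{moments}) holds with $\kappa=16\sigma^4$. By Lemma \ref{width}, $16\kappa r\le(48\sigma^2)^2\omega^2(\Y)\le m\delta^2$. Lemma \ref{main} gives the result.
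\end{proof}

\subsection{Proof of Theorem 2}

We need the usual fact that random signs flatten the rows of $H$ \cite{AC,Tropp}. We prove it by the Gaussian linearization used in \cite{HKZ}.

\begin{lemma}\label{flat}
Let $\kappa=2(r+1)+12\ln(mn)$. With probability at least $1-(mn)^{-2}$, every row $s'$ of $HR$ satisfies $\|A_V's\|_2^2\le\kappa$ for all $V$.
\end{lemma}

\begin{proof}
Let $M=[\,U\ \ A_{V^*}]$. Since $U'A_{V^*}=0$, the eigenvalues $\mu_j$ of $M'M$ lie in $[0,1]$ and sum to $r+1$. For the same reason, each $A_V$ has the form $\alpha A_{V^*}+UD$ with $\alpha^2+\|D\|_F^2=1$. By Cauchy-Schwarz,
\[
\|A_V's\|_2\le|\alpha|\,\|A_{V^*}'s\|_2+\|D\|_F\|U's\|_2\le\|M's\|_2 .
\]
Each row of $HR$ is a Rademacher vector. From $\cosh x\le e^{x^2/2}$, and $1-\mu/2\ge e^{-\mu}$ on $[0,1]$, we get
\[
\E e^{\|M'\varpi\|_2^2/4}=\E e^{\langle\varpi,M\gamma\rangle/\sqrt2}
\le\E e^{\|M\gamma\|_2^2/4}=\prod_j(1-\mu_j/2)^{-1/2}\le e^{(r+1)/2}.
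\]
Hence $P(\|M'\varpi\|_2^2>\kappa)\le(mn)^{-3}$. Summing over the $n$ rows proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
We first check the sketch size. Let $\xi=S'\gamma/\sqrt m$ and let $u$ be a unit vector. Given $S$, the variable $\langle\xi,u\rangle$ is a centered Gaussian with variance $\frac1m\sum_i\langle s_i,u\rangle^2$. Each $s_i$ is a Rademacher vector, so $\E\langle\xi,u\rangle^2=1$ and, by convexity, $\E\langle\xi,u\rangle^4\le3\E\langle s_1,u\rangle^4\le9$. Lemma \ref{width} gives $r\le9\omega_S^2(\Y)$. Since $1\le r\le9\Upsilon(\Y)^2$ and $m<n$, the number $\kappa$ of Lemma \ref{flat} satisfies
\[
\kappa\le36\big(\Upsilon(\Y)^2+\log(mn)\big)\le36\big(\Upsilon(\Y)+\sqrt{6\log n}\big)^2 .
\]
As $16\cdot36\cdot9=72^2$, we have $m\ge16\kappa r/\delta^2$.

Now condition on any $R$ for which the conclusion of Lemma \ref{flat} holds. The rows of $S$ are then i.i.d., with $\E s_is_i'=RH'HR/n=\I$. Thus $Z=\|A_V's_i\|_2^2$ has mean $1$ and lies in $[0,\kappa]$, so $\E Z^k\le\kappa^{k-1}$. By Lemma \ref{main}, the conditional failure probability is at most $2e^{-m\delta^2/(8\kappa)}$. Inserting the first bound on $\kappa$ and adding $(mn)^{-2}$ proves the theorem.
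\end{proof}

\textbf{Remark.} Theorem \ref{thm2} also holds for $m$ distinct rows, by Hoeffding's comparison \cite{Hoeffding} in its coupling form \cite{BPS}. The check of the sketch size is unchanged. Fix $R$, draw $m$ indices with replacement, and extend the set of drawn indices uniformly at random to a set $J$ of size $m$. By symmetry, $J$ is uniform and, given $J$, each of its elements was drawn once on average. So $\E[S'S\mid J]=S_J'S_J$, where $S_J$ consists of the rows of $HR$ indexed by $J$. Both $e^{\lambda mg(V^*)}$ and $e^{-\lambda mg(\hat V)}=\sup_Ve^{-\lambda mg(V)}$ are convex functions of $S'S$. By Jensen's inequality, the bounds on their expectations in the proof of Lemma \ref{main} also hold for $S_J$.

\end{document}
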